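\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{TS Fuzzy Control with Membership Derivatives: A Short Proof of the Mozelli--Campos Local Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the local stabilization theorem of Mozelli and Campos for Takagi-Sugeno (TS) fuzzy models whose controller feeds back the time derivatives of the membership functions. The membership functions are continuously differentiable functions of the state, and the Linear Matrix Inequalities are the original ones, with the ranges of their scalar parameters made explicit. We read the local inequalities as bounds in a single Euclidean norm. The bound on the membership derivatives then follows from the triangle inequality and the strict convexity of a ball. The same step shows that the implicit control law has exactly one value at each point of the closed Lyapunov sublevel set.
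\end{abstract}

\maketitle

\section{Introduction}

Takagi-Sugeno (TS) fuzzy models describe a nonlinear plant by blending linear ones \citep{TS85}, so that many Lyapunov designs reduce to Linear Matrix Inequalities (LMIs). A Fuzzy Lyapunov Function (FLF) blends quadratic forms with the same weights \citep{THW03}. It is more flexible than a single quadratic form, but its derivative contains the rates of the membership functions.

These rates depend on the closed loop, so any bound assumed for them has to be secured by the design. Local conditions for this purpose were given by \citet{Pan12} and \citet{Lee12}, and several such bounds are compared by \citet{Campos17}. The rates can also be fed back. \citet{Gonzalez17} do so to cancel terms in the derivative of the FLF. \citet{MC24} add a rate-weighted gain to the Parallel Distributed Compensator (PDC). Their main result, Theorem~3.3, gives LMIs under which a sublevel set of the FLF lies in the domain of attraction and the rates obey prescribed bounds on that set.

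Their proof, the only one known to us, isolates each rate as a quotient that contains the other rates. It squares the quotient, bounds its denominator, and reaches the LMIs through three Schur complements, each followed by a congruence. When the other rates are replaced by the vertices of a polytope, they are presumed to satisfy the bounds being proved, so a further argument is needed to complete it.

In this note we prove the theorem without forming the quotient. One Schur complement turns the three local families of LMIs into bounds in the same norm, and two of these bounds add up to the estimate that is needed. A look at the largest normalized rate then bounds all the rates at once, with no prior assumption on them. It also shows that the control law is well defined. The LMIs are unchanged and no conclusion is weakened. The hypotheses that the original statement leaves implicit are written out in Section~\ref{sec:local}.

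Several ingredients are borrowed. Bounding the rates on a level set is the idea of \citet{Lee12}, the norm reading of an LMI is standard \citep{Boyd94}, and selecting a largest component is the classical device in Gershgorin's theorem \citep[Section~6.1]{HJ13}. The decrease of the FLF and the inscribed ellipsoid rest on the same algebra as in \citet{MC24}, here evaluated directly on vectors. What is new is the treatment of the rates.

Section~\ref{sec:prelim} fixes the model and the design variables. Section~\ref{sec:main} proves the base and the local conditions and gives an example. Section~\ref{sec:conclu} concludes.

\textbf{Notation:} A prime denotes transposition, $\bullet$ is a block determined by symmetry, and matrix inequalities refer to definiteness. We write $\mathrm{co}$ for the convex hull, $e_k$ for the $k$-th coordinate vector, and $\Delta=\{h\in\mathbb{R}^r: h_i\ge0,\ \sum_i h_i=1\}$. For matrices $Z_1,\dots,Z_r$ and any $v\in\mathbb{R}^r$, put $Z(v)=\sum_i v_iZ_i$. The indices $i,j,m$ run over $1,\dots,r$. Gradients are row vectors.

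\section{Preliminaries}\label{sec:prelim}

The TS model and the controller of \citet{MC24} are
\begin{equation}
\dot x=A(h)x+B(h)u,\qquad u=[K(h)+L(\dot h)]x,
\end{equation}
with state $x\in\mathbb{R}^n$ and membership vector $h\in\Delta$. The closed loop is
\begin{equation}\label{eq:loop}
\dot x=F(h,\dot h)x,\qquad F(h,v)=A(h)+B(h)K(h)+B(h)L(v).
\end{equation}
Along its solutions the FLF $V=x'P(h)x$ satisfies
\begin{equation}\label{eq:Vdot}
\dot V=x'[P(\dot h)+P(h)F(h,\dot h)+F'(h,\dot h)P(h)]x.
\end{equation}
The design uses the polytope of rates
\begin{equation}
\mathcal{D}=\Big\{v\in\mathbb{R}^r:\ \underline{\phi}_m\le v_m\le\bar\phi_m,\ \sum_m v_m=0\Big\}=\mathrm{co}(v^1,\dots,v^p).
\end{equation}

The decision variables are symmetric matrices $T_i$ and matrices $R,S_i,U_i$. Put $N_{ij}(v)=A_iR+B_iS_j+B_iU(v)$. The LMIs will force $R$ to be invertible, and the gains and the FLF are then defined by
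\begin{equation}\label{eq:gains}
K_i=S_iR^{-1},\qquad L_i=U_iR^{-1},\qquad P_i=(R')^{-1}T_iR^{-1}.
\end{equation}
Thus $\sum_{i,j}h_ih_jN_{ij}(v)=F(h,v)R$.

By \emph{averaging} we mean two elementary operations. First, if $Z_{ij}+Z_{ji}\le0$ for all $i,j$, then for $h\in\Delta$
\[
\sum_{i,j}h_ih_jZ_{ij}=\tfrac12\sum_{i,j}h_ih_j(Z_{ij}+Z_{ji})\le0 .
\]
Second, an inequality that is affine in a parameter passes from finitely many values to their convex hull, and this can be done for one parameter after another. Both operations preserve strict inequalities.

\section{Main Results}\label{sec:main}

We first show that $V$ decreases whenever $\dot h\in\mathcal{D}$, and then that the local LMIs force $\dot h\in\mathcal{D}$ wherever $V\le1$.

\subsection{Base Conditions}

The following is Theorem~3.2 of \citet{MC24}, with the decay estimate displayed.

\begin{theorem}\label{th:base}
Let $\alpha>0$ and suppose that, for all $i,j,\ell$,
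\begin{equation}\label{eq:base}
T_i>0,\qquad M_{ij}(v^\ell)+M_{ji}(v^\ell)<0,
\end{equation}
where
\[
M_{ij}(v)=\begin{bmatrix}
T(v)+N_{ij}(v)+N_{ij}'(v)&\bullet\\
T_i-R'+\alpha N_{ij}(v)&-\alpha(R+R')
\end{bmatrix}.
\]
Then $R$ is invertible, and there is $\varepsilon>0$ such that, for all $h\in\Delta$ and $v\in\mathcal{D}$,
\begin{equation}\label{eq:decay}
P(v)+P(h)F(h,v)+F'(h,v)P(h)\le-\varepsilon P(h).
\end{equation}
Hence $\dot V\le-\varepsilon V$ whenever $\dot h\in\mathcal{D}$, and \eqref{eq:loop} is asymptotically stable provided that the rates remain in $\mathcal{D}$.
\end{theorem}

\begin{proof}
Averaging gives $T(h)>0$ and $M=\sum_{i,j}h_ih_jM_{ij}(v)<0$. The lower right block gives $R+R'>0$, so $R$ is invertible. Write $F=F(h,v)$, and for $x\ne0$ take $y=R^{-1}x$ and $z=R^{-1}Fx$. Since $FRy=Rz$,
\begin{align*}
0>\begin{bmatrix}y\\z\end{bmatrix}'M\begin{bmatrix}y\\z\end{bmatrix}
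&=y'T(v)y+2z'T(h)y+2(y+\alpha z)'(FRy-Rz)\\
&=x'P(v)x+2x'F'P(h)x.
\end{align*}
Compactness of $\Delta\times\mathcal{D}$ supplies $\varepsilon$. The last assertion follows from \eqref{eq:Vdot}, because $V$ lies between two fixed positive multiples of $x'x$.
\end{proof}

\begin{remark}
The vanishing term is the usual null term of slack-variable designs \citep{MPA09}. After its first sentence, the proof uses only $T(h)>0$ and $M<0$, so it also gives Theorem~3.1 of \citet{MC24}.
\end{remark}

\subsection{Local Conditions}\label{sec:local}

Now let $h:\mathbb{R}^n\to\Delta$ be a continuously differentiable function of the state. Then $\dot h_m=\nabla h_m\dot x$, and $\dot x$ occurs on both sides of \eqref{eq:loop}. Given $\bar x_k>0$, put
\[
\Upsilon=\{x:\ |x_k|\le\bar x_k,\ k=1,\dots,n\},\qquad
\Omega=\{x:\ x'P(h(x))x\le1\}.
\]
As in \citet{MC24}, row vectors $\zeta^m_q$ are given such that
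\begin{equation}\label{eq:grad}
\nabla h_m(x)\in\mathrm{co}(\zeta^m_1,\dots,\zeta^m_s)\qquad\text{for }x\in\Upsilon .
\end{equation}
The design scalars $\phi_m,\mu_m$ satisfy
\begin{equation}\label{eq:scalars}
\phi_m>0,\qquad[-\phi_m,\phi_m]\subset[\underline{\phi}_m,\bar\phi_m],\qquad0\le\mu_m\le1 .
\end{equation}
These ranges are implicit in the original. The inclusion says that $\mathcal{D}$ covers the rates to be certified, the usual choice being $\bar\phi_m=-\underline{\phi}_m=\phi_m$. The original proof uses both bounds on $\mu_m$, and for $\mu_m>1$ the second inequality in \eqref{eq:claims} below fails at $x=0$.

\begin{theorem}\label{th:local}
In this setting, let $\alpha>0$ and suppose that \eqref{eq:base} holds. Suppose also that, for all $i,j,k,m,q,\ell$,
\begin{align}
\begin{bmatrix}-T_i&\bullet\\ e_k'R&-\bar x_k^2\end{bmatrix}&\le0,\label{eq:box}\\
\begin{bmatrix}-T_i&\bullet\\ \zeta^m_qB_iU_m&-(1-\mu_m)^2\end{bmatrix}&\le0,\label{eq:X}\\
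Q_{ijmq\ell}+Q_{jimq\ell}&\le0,\label{eq:Q}
\end{align}
where
\[
Q_{ijmq\ell}=\begin{bmatrix}-T_i&\bullet\\ \zeta^m_q[N_{ij}(v^\ell)-v^\ell_mB_iU_m]&-\mu_m^2\phi_m^2\end{bmatrix}.
\]
Then the following hold for the matrices \eqref{eq:gains}.
\begin{enumerate}
\item[(i)] $\Omega\subset\Upsilon$. At each $x\in\Omega$, equation \eqref{eq:loop} determines exactly one $\dot x$, and
\begin{equation}\label{eq:claims}
|\dot h_m|\le\phi_m,\qquad|1-\nabla h_mB(h)L_mx|\ge\mu_m\qquad\text{for all }m.
\end{equation}
\item[(ii)] The origin is locally asymptotically stable. Solutions starting in $\Omega$ exist for all $t\ge0$, remain in $\Omega$, and converge exponentially to the origin.
\item[(iii)] If $H>0$ and $T_i+H\le R+R'$ for all $i$, then $\Omega$ contains the ellipsoid $\{x:x'H^{-1}x\le1\}$. Maximizing $\log\det H$ maximizes the volume of this ellipsoid.
\end{enumerate}
\end{theorem}

\begin{proof}
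(i) Fix $x\in\Omega$ and $h=h(x)$. On row vectors use the Euclidean norm $\|c\|=(cP(h)^{-1}c')^{1/2}$. Cauchy--Schwarz gives $|cx|\le\|c\|\sqrt V\le\|c\|$. Since $P(h)^{-1}=RT(h)^{-1}R'$, a Schur complement gives, for $\gamma\ge0$,
\begin{equation}\label{eq:norm}
\begin{bmatrix}-T(h)&\bullet\\ cR&-\gamma^2\end{bmatrix}\le0\quad\Longleftrightarrow\quad\|c\|\le\gamma .
\end{equation}
Averaging \eqref{eq:box} therefore gives $|x_k|\le\|e_k'\|\le\bar x_k$. So $x\in\Upsilon$ and \eqref{eq:grad} applies. Averaging \eqref{eq:X} and \eqref{eq:Q} gives, for $v\in\mathcal{D}$,
\[
\|\nabla h_mB(h)L_m\|\le1-\mu_m,\qquad
\|\nabla h_m[F(h,v)-v_mB(h)L_m]\|\le\mu_m\phi_m .
\]
The first bound yields the second inequality in \eqref{eq:claims}. By the triangle inequality, the two together yield
\begin{equation}\label{eq:key}
\|\nabla h_mF(h,v)\|\le\phi_m\qquad\text{whenever }v\in\mathcal{D}\text{ and }|v_m|\le\phi_m .
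\end{equation}

Equation \eqref{eq:loop} is the linear equation $E\dot x=F_0x$, where
\[
E=I-B(h)\sum_m(L_mx)\nabla h_m,\qquad F_0=F(h,0).
\]
The matrix $F_0$ is invertible, by \eqref{eq:decay} with $v=0$. We claim that, for $\theta\ge0$,
\begin{equation}\label{eq:rate}
Ez=\theta F_0x\quad\Longrightarrow\quad|\nabla h_mz|\le\theta\phi_m\ \text{ for all }m.
\end{equation}
This proves (i). Indeed, the case $\theta=0$ shows that $Ez=0$ forces every $\nabla h_mz=0$, hence $z=Ez=0$. So $E$ is invertible, and the case $\theta=1$ is the bound on $\dot h$.

Suppose that \eqref{eq:rate} fails, and put $v_i=\nabla h_iz$. After dividing $z$ and $\theta$ by $\max_i|v_i|/\phi_i$, we have $0\le\theta<1$, all $|v_i|\le\phi_i$, and $|v_m|=\phi_m$ for some $m$. Since $\sum_i\nabla h_i=0$, both $v$ and $-v$ lie in $\mathcal{D}$. Set
\[
a=\nabla h_mF_0,\qquad b=\nabla h_mB(h)L(v).
\]
The equation for $z$ reads $z=\theta F_0x+B(h)L(v)x$, so $v_m=(b+\theta a)x$. As $v_m\ne0$, we have $\nabla h_m\ne0$ and hence $a\ne0$. By \eqref{eq:key} at $\pm v$, the distinct points $b+a$ and $b-a$ lie in the closed ball of radius $\phi_m$ about zero. The point $b+\theta a$ is strictly between them, so it lies in the open ball. This gives the contradiction
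\[
\phi_m=|(b+\theta a)x|\le\|b+\theta a\|<\phi_m .
\]

(ii) By (i) and continuity, \eqref{eq:loop} is the differential equation $\dot x=E^{-1}F_0x$, with continuous right-hand side, on a neighborhood of the compact set $\Omega$. Solutions exist by Peano's theorem. On $\Omega$ we have $\dot h\in\mathcal{D}$, so $\dot V\le-\varepsilon V$ by Theorem~\ref{th:base}. In particular $\dot V<0$ wherever $V=1$, so no solution leaves $\Omega$. Each solution starting in $\Omega$ thus extends to all $t\ge0$, with $V(t)\le e^{-\varepsilon t}V(0)$. Since $V$ lies between two positive multiples of $x'x$, (ii) follows.

(iii) For any $x$, put $y=R^{-1}x$. Averaging and completing the square give
\[
V=y'T(h)y\le2y'x-y'Hy\le x'H^{-1}x .
\]
The volume of the ellipsoid is proportional to $\sqrt{\det H}$.
\end{proof}

\begin{remark}\label{rem:mu}
The scalars $\mu_m$ disappear in \eqref{eq:key}. Consequently \eqref{eq:X} and \eqref{eq:Q} may be replaced by the single family
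\[
W_{ijmq\ell}+W_{jimq\ell}\le0,\qquad
W_{ijmq\ell}=\begin{bmatrix}-T_i&\bullet\\ \zeta^m_qN_{ij}(v^\ell)&-\phi_m^2\end{bmatrix}.
\]
Averaging gives \eqref{eq:key} directly, so every conclusion that does not mention $\mu_m$ survives. When $\bar\phi_m=-\underline{\phi}_m=\phi_m$, no feasible design is lost: the new family follows from \eqref{eq:X} and \eqref{eq:Q} by the same triangle inequality, with $(T_i+T_j)/2$ in place of $T(h)$ in \eqref{eq:norm}.
\end{remark}

\begin{remark}
If the model is given only on $\Upsilon$, define $\Omega$ as a subset of $\Upsilon$. The proof of (ii) then applies to every initial state of $\Omega$ in the interior of $\Upsilon$, because $|x_k|\le\bar x_k\sqrt V$ keeps the solution away from the boundary. If \eqref{eq:box} is strict, this covers all of $\Omega$.
\end{remark}

\subsubsection{Example}

The invertibility of $F_0$ cannot be left out of the proof of (i). Take $n=1$, $r=2$, and
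\[
h_1=\frac{1+\sin(x-1)}2,\qquad h_2=1-h_1,\qquad\zeta^m_q=\pm\tfrac12,
\]
with $A_i=S_i=0$, $B_i=T_i=R=1$ and $U_1=-U_2=1$. Let $\bar x_1=1$, $\phi_m=\bar\phi_m=-\underline{\phi}_m=1$ and $\mu_m=\frac12$. Each matrix in \eqref{eq:box}--\eqref{eq:Q} has negative diagonal entries and zero determinant, so these conditions hold. The closed loop is
\[
\dot x=x\cos(x-1)\,\dot x .
\]
At the point $x=1$ of $\Omega$, both numbers $1-\nabla h_mB(h)L_mx$ equal $\frac12$, yet every value of $\dot x$ solves the equation. Thus the local LMIs alone do not define the control on $\Omega$, even though the denominators of the original proof stay away from zero. Theorem~\ref{th:local} is not contradicted, since $F_0=0$ and \eqref{eq:base} fails.

\section{Conclusions and Future Works}\label{sec:conclu}

The rate conditions of \citet{MC24} imply the single norm bound \eqref{eq:key}. Together with the base conditions, this bound makes the controller well defined and limits the membership rates on the whole closed sublevel set. Their local theorem then follows by the ordinary Lyapunov argument.

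A natural next step is to measure whether the conditions of Remark~\ref{rem:mu}, which need no search over $\mu_m$, give larger estimates of the domain of attraction in practice. We have not carried out that numerical comparison.

\end{document}
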